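# On the Effect of False Alarms on the Myopic Policy for Restless Bandits with Non-Identical Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a user who senses $k$ of $N$ non-identical two-state Markov channels with an imperfect detector, and ask whether a better detector gives the myopic policy a higher throughput. It does not. For $k=1$, the myopic throughput of one fixed set of channels, as a function of the false alarm rate $\epsilon$, can approximate uniformly any continuous curve between $0$ and $1-\epsilon$. The same freedom holds for every $g$-regular reward. We then determine the largest possible gain from a worse detector, up to an absolute constant, in terms of the ratio $R$ of the longest to the shortest effective correlation time of the channels. The rate at which good channels are selected can rise by a factor $R/8$, and never rises by more than $17R$. The upper bound also shows that on channels of equal memory the myopic policy is within a factor $17$ of optimal, for all $N$, $k$, $\epsilon$ and stationary probabilities.

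**Index Terms.** Restless multi-armed bandit (RMAB), myopic policy, imperfect detection, scheduling anomaly, approximation ratio.

## I. Introduction

We consider the restless multi-armed bandit (RMAB) model of opportunistic access studied by Wang, Chen, Liu and Al Agha [1]. The channels have different transition probabilities, and the detector reports a good channel as bad with probability $\epsilon$. The optimal throughput cannot increase with $\epsilon$, since a good detector can imitate a bad one. A user who runs the myopic policy would expect the same. Our question is what the myopic throughput can look like as a function of $\epsilon$.

Most work on the myopic policy concerns identical channels. For perfect sensing and positive correlation, Zhao *et al.* [2], Ahmad *et al.* [3] and Ahmad and Liu [4] established its structure and optimality. For imperfect sensing, sufficient conditions for optimality appear in [5]–[7]. For non-identical channels with perfect sensing, Guha *et al.* [8] showed that the myopic policy can lose a factor $\Omega(N)$, and designed a different policy with approximation ratio arbitrarily close to $2$. Wang *et al.* [1] combined non-identical channels with imperfect sensing. For the throughput reward, they stated an optimality condition that does not involve $\epsilon$.

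On the choice of the detector, the separation principle of Chen *et al.* [9] justifies optimizing it slot by slot when the sensing policy is optimal. Shokri-Ghadikolaei and Fischione [10] observed that false alarms can help a network of several users by reducing contention. Our model has one user, so that mechanism is absent.

This paper makes two contributions.

- We show that the myopic throughput curve can have any continuous shape allowed by the trivial bounds $0$ and $1-\epsilon$ (Theorem 1). For example, it can be below $0.01$ at $\epsilon=0$, above $0.98$ at $\epsilon=0.01$, and below $0.01$ again at $\epsilon=0.02$.
- We show that the size of the effect is governed by the spread of the channels' correlation times, with upper and lower bounds that match up to an absolute constant (Theorems 2 and 3). The upper bound holds against every policy. In particular, when rewards are equal across channels, a loss growing with $N$ as in [8] requires channels of very different speeds.

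We know of no earlier study of this question. We also know of no earlier guarantee for the myopic policy on non-identical channels that stays bounded as the channels become slow and numerous. Table I places the results in context.

**Table I. Can a worse detector help?**

| Setting | Answer | Source |
|---|---|---|
| One user, optimal policy | No | Blackwell's argument [11] |
| Several contending users | Yes | [10] |
| One user, myopic policy, equal memories | By a factor of at most $17$ | This paper |
| One user, myopic policy, spread $R$ | By a factor $\Theta(R)$ in the worst case | This paper |
| One user, myopic policy, unrestricted spread | Any curve can occur | This paper |

Section II gives the model, and Section III introduces a deterministic scheduling system used in the constructions. Section IV proves the main results, and Section V concludes.

## II. System Model and Problem Formulation

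There are $N$ independent Markov channels with states $S_i(t)\in\{0,1\}$, where $1$ means good. Channel $i$ has stationary probability $q_i\in(0,1)$ of being good, and *memory* $\lambda_i=p^i_{11}-p^i_{01}\in(0,1)$. All channels start from their stationary distributions.

In slot $t$ the user senses a set $\mathcal A(t)$ of $k$ channels. A sensed good channel returns an ACK and one unit of reward with probability $u=1-\epsilon>0$. In every other case a sensed channel returns a NACK. As in [1], decisions depend only on this feedback, so the miss detection rate plays no role.

Given the past feedback, the states are independent and channel $i$ is good with probability $\omega_i(t)$, called its belief. We have $\omega_i(1)=q_i$ and

$$
\omega_i(t+1)=\tau_i(\hat\omega_i(t)),\qquad
\hat\omega_i(t)=\begin{cases}1,& i\in\mathcal A(t),\ \text{ACK},\\ \varphi(\omega_i(t)),& i\in\mathcal A(t),\ \text{NACK},\\ \omega_i(t),& i\notin\mathcal A(t),\end{cases}
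$$

where $\tau_i(\omega)=q_i+\lambda_i(\omega-q_i)$ and $\varphi(\omega)=\epsilon\omega/(1-u\omega)$. The *myopic policy* senses the $k$ channels of largest belief, with ties broken arbitrarily. The user always knows the true $\epsilon$.

For a bounded process, let $\langle X\rangle$ denote the limit of $\frac1T\sum_{t\le T}\mathbb E X_t$ along a sequence of horizons on which the averages in use converge. Our bounds hold along every such sequence, and hence for both lower and upper limits.

**Definition 1 (Hit Rate).** Let $\bar\omega(t)=\frac1k\sum_{i\in\mathcal A(t)}\omega_i(t)$. The hit rate of a policy is $\langle\bar\omega\rangle$, the fraction of sensed channels that are good. We write $H(\epsilon)$ for the myopic hit rate and $H^*(\epsilon)$ for the supremum over all policies. The myopic throughput is $k(1-\epsilon)H(\epsilon)$.

**Definition 2 (Spread).** The effective correlation time of a channel with memory $\lambda$ is $K_\epsilon(\lambda)=1+u\lambda/(1-\lambda)$. The spread of the system is

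$$
R(\epsilon)=\frac{K_\epsilon(\lambda_{\max})}{K_\epsilon(\lambda_{\min})}\le\frac{1-\lambda_{\min}}{1-\lambda_{\max}}.
$$

*Remark.* Let $\epsilon_1<\epsilon_2$. A user with false alarm rate $\epsilon_1$ can reproduce the rate $\epsilon_2$ by declining to transmit at random. Hence $H^*$ and the optimal throughput are nonincreasing in $\epsilon$. The same is true of the optimal reward for any horizon and discount factor. This is Blackwell's garbling argument [11].

We close the section with two properties of the update.

**Lemma 1.** *If a channel of belief $\omega$ is sensed, then for every $q\in[0,1]$,*

$$
\mathbb E\hat\omega^2\ge\omega^2+u\omega(1-\omega)^2,\qquad \mathbb E(\hat\omega-q)^+\le(\omega-q)^++uq .
$$

*Proof.* The posterior $\hat\omega$ has mean $\omega$, and the ACK outcome alone contributes $u\omega(1-\omega)^2$ to its variance. Direct calculation gives $\mathbb E(\hat\omega-q)^+=\max\{u\omega(1-q),\,\omega-q\}$, and $u\omega\le uq+(\omega-q)^+$. ∎

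## III. Blocking Lists

After a NACK, a belief needs some time to recover, and false alarms shorten that time. This section studies a deterministic version of this behavior. It is the greedy schedule of a blocking bandit [12], and the effect we use is analogous to Graham's anomaly [13], in which shorter jobs produce a longer schedule.

**Definition 3 (Blocking List).** A blocking list consists of a tolerance $\zeta\in(0,\frac12]$ and items $1,\dots,n$. Item $i$ has an integer length $L_i\ge1$. It is either *plain* or a *switch* with a threshold $\theta_i\in(0,1-\zeta]$.

In each slot, the available item of smallest index is served. If no item is available, the slot is *idle*. An item served in slot $t$ is available again from slot $t+d$ onward, where its delay $d$ is

- $L_i$, for a plain item or a switch with $\epsilon\ge\theta_i+\zeta$;
- $L_i+1$, for a switch with $\epsilon\le\theta_i-\zeta$;
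- either value, chosen arbitrarily at each service, for a switch with $|\epsilon-\theta_i|<\zeta$. We call such a switch *undecided*.

A *run* is any schedule obeying these rules, started from any state in which each item $i$ becomes available within $L_i+1$ slots. The list has *idle rate in $[\rho^-,\rho^+]\subseteq[0,1]$ at $\epsilon$, with constant $C$,* if every run of every length $T$ has between $\rho^-T-C$ and $\rho^+T+C$ idle slots.

An item is never affected by later items. The next lemma shows that shortening a delay can create idle slots.

**Lemma 2.** *Three items with delays $(4,2,4)$ have idle rate $0$. With delays $(3,2,4)$ they have idle rate $1/6$.*

*Proof.* In the first case, item 1 occupies one residue modulo 4, say $0$. Successive services of item 2 follow $1\to3$, $3\to1$ and $2\to1$, so it settles on residues 1 and 3. Item 3 then takes every slot of residue 2.

In the second case, item 1 occupies residue 0 modulo 3. Item 2 follows $1\to1$ and $2\to1$, so it settles on residue 1 alone. Item 3 takes every second slot of residue 2. In both cases the transient is bounded. ∎

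To obtain general idle rates, we first show how to reserve any pattern of slots.

**Lemma 3.** *For every $\mathcal F\subseteq\{1,\dots,W\}$ there is a list of plain items whose idle slots, in every run and after a bounded transient, form exactly a translate of $\mathcal F+6W\mathbb Z$.*

*Proof.* Put $P=6W$. Begin with one item of length $P$, which occupies residue $0$ modulo $P$, and follow it with $3W-1$ items of length $P-1$. Suppose the first $i$ items have settled on residues $0,\dots,i-1$. If the next item is served at a residue above $i$, its following service is one residue lower. If it is served at residue $i$, it becomes available at residue $i-1$ and is served at $i$ again. By induction, these items settle on a block of $3W$ consecutive residues. Number the remaining positions of each period $1,\dots,3W$.

Let $f_1<\dots<f_p$ be the elements of $\{1,\dots,W\}\setminus\mathcal F$. Append $p$ items, the $i$th of length $2W+f_i-i\in[2W,3W]$, and then $2W-p$ items of length $3W$. All of them recover during the block, so they occupy positions $1,\dots,2W$ in order. The $i$th of the first $p$ items is served once more, at position $2W+f_i$. No other service occurs before the next block. The idle positions are therefore $2W+\mathcal F$. ∎

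**Lemma 4.** *Let $\nu:[0,1]\to\{0,1,2,\dots\}$ be a step function whose jumps are $\pm1$ and occur at points $\theta_1<\dots<\theta_s$ of $(0,1)$. For all small $\zeta$ there are a blocking list and an integer $P$ such that, at every $\epsilon$, the idle rate lies in*

$$
\big[(\nu(\epsilon)-1)^+/P,\ (\nu(\epsilon)+1)/P\big],
$$

*with a constant independent of $\epsilon$.*

*Proof.* Take $\zeta\le1-\theta_s$ and less than half of every gap between thresholds. Let $d_0$ be $\nu(0)$ plus the number of upward jumps, and put

$$
m=\max\{s,d_0,1\},\qquad \ell_j=2m(2m+1-j).
$$

For each jump $j$, take a switch $A_j$ with threshold $\theta_j$ and a plain item $B_j$. The *reporter* of the jump is $A_j$ if the jump is downward and $B_j$ if it is upward. Give the reporter length $\ell_j$ and the other item length $\ell_j+m$.

Let $t_j=-\ell_j$, and let $a_j$ be $t_j$ minus the length of $A_j$. The following positions are in increasing order:

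$$
a_1,\dots,a_s,\qquad t_1,\ t_1+m,\ \dots,\ t_s,\ t_s+m,\qquad 0,\dots,d_0-1 .
$$

They fit in an interval of $W=10m^2$ slots. Use Lemma 3 to reserve exactly these positions in each period of length $P=6W$. Then append $A_1,\dots,A_s,B_1,\dots,B_s$ in this order. Their delays are at most $W$, so after the transient all of them are available at position $a_1$ of every period.

Item $A_j$ is served at $a_j$. If its delay takes the shorter value, it is served again at $t_j$, and $B_j$ is served at $t_j+m$. If its delay takes the longer value, $B_j$ is served at $t_j$ and $A_j$ at $t_j+m$.

A reporter served at $t_j$ becomes available at position $0$, or possibly at $1$ if it is an undecided switch. In every other case, an item served at $t_j$ or $t_j+m$ stays unavailable until position $m\ge d_0$ or later. No item is served twice among the last $d_0$ positions.

Suppose no switch is undecided. Then the number of items that return for the last $d_0$ positions is

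$$
\#\{j\text{ downward}:\epsilon>\theta_j\}+\#\{j\text{ upward}:\epsilon<\theta_j\}=d_0-\nu(\epsilon).
$$

Hence each period has $\nu(\epsilon)$ idle slots. At most one switch is undecided at any $\epsilon$, and it changes this count by at most one. ∎

## IV. Analysis of the Myopic Policy under False Alarms

We first realize blocking lists by Markov channels. We then determine the possible shapes of $H$ and the largest possible gain from a worse detector.

### A. From Blocking Lists to Channels

Each item becomes a channel of short memory. Just below these channels we place many slow ones, which are rarely good but stay good for a long time. The myopic policy reaches the slow channels essentially only in idle slots. The idea of hiding bursty arms behind a steady arm comes from the lower bound in [8]. Here the extent to which they are hidden is a programmable function of $\epsilon$.

**Lemma 5.** *Fix a blocking list. For all sufficiently small $q>0$ and all $r\in(0,\frac12]$ there is a system with $k=1$, $N=O(1/r)$, $\lambda_{\max}=1-r$, and $\lambda_{\min}$ depending only on the list, with the following property.*

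*Suppose $\epsilon\le1-\zeta$ and the list has idle rate in $[\rho^-,\rho^+]$ at $\epsilon$, with constant $C$. Put $\gamma=q\ln\frac1{qr}$. Then under the myopic policy*

$$
H(\epsilon)=\xi q+\frac{(1-r)q}{r}\Big[u\rho\,\big(1-H(\epsilon)\big)+O(\gamma)\Big],\tag{1}
$$

$$
\langle\bar\omega(1-\bar\omega)\rangle=O(\gamma),\tag{2}
$$

*for some $\xi\in[0,1.2]$ and $\rho\in[(1-\zeta)\rho^-,(1+\zeta)\rho^+]$. The system does not depend on $\epsilon$. The implied constants depend only on the list and $C$.*

*Proof.* See the Appendix. ∎

### B. Shape of the Throughput Curve

For $k=1$, every $g$-regular reward of [1], including the logarithmic and power rewards, is a continuous function $F$ of the sensed belief. The following theorem covers all of them.

**Theorem 1.** *Let $k=1$ and $\eta\in(0,1)$. Let $h:[0,1-\eta]\to[0,1]$ and $F:[0,1]\to\mathbb R$ be continuous. There is a finite set of positively correlated channels on which the myopic policy satisfies, for every $\epsilon\in[0,1-\eta]$,*

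$$
|H(\epsilon)-h(\epsilon)|\le\eta,\qquad \big|\langle F(\bar\omega)\rangle-F(0)-(F(1)-F(0))H(\epsilon)\big|\le\eta .
$$

*Consequently, a continuous function $f$ on $[0,1]$ is a uniform limit of myopic throughput curves if and only if $0\le f(\epsilon)\le1-\epsilon$.*

*Proof.* Put $h_1=\min\{h,1-\eta/2\}$ and

$$
\psi(\epsilon)=\frac{h_1(\epsilon)}{(1-\epsilon)(1-h_1(\epsilon))},\qquad M=\frac{24}{\eta}.
$$

Divide $[0,1-\eta]$ into finitely many closed intervals on each of which $M\psi$ varies by less than $1$. On each interval, let $\nu$ be the integer part of $M\psi$ at the left endpoint. Take $\nu$ right-continuous and extend its last value up to $1$. Then $\nu$ has unit jumps, and $|\nu-M\psi|\le2$ on $[0,1-\eta]$.

Apply Lemma 4 with $\zeta$ so small that $\zeta(1+\max\psi)\le\eta/8$. Then apply Lemma 5 with $r=Mq/P$. The number $\rho$ in (1) satisfies

$$
|P\rho/M-\psi(\epsilon)|\le 3/M+\zeta(1+\max\psi)\le\eta/4 .
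$$

Write $\chi=uP\rho/M$ and let $q\to0$. Equation (1) becomes $H=\chi(1-H)+o(1)$, so $H=\chi/(1+\chi)+o(1)$, uniformly in $\epsilon$. The map $\chi\mapsto\chi/(1+\chi)$ is 1-Lipschitz on $[0,\infty)$ and sends $u\psi$ to $h_1$. This gives the first inequality for small $q$.

By continuity there is a constant $C_F$ such that

$$
|F(\omega)-F(0)-(F(1)-F(0))\omega|\le\eta/2+C_F\,\omega(1-\omega)\quad\text{on }[0,1].
$$

The second inequality therefore follows from (2).

For the last statement, take $h=f/(1-\epsilon)$ on $[0,1-\eta]$. For $\epsilon>1-\eta$, both $f$ and the throughput lie in $[0,\eta]$. The converse holds because $0\le H\le1$. ∎

### C. Size of the Gain

Order the channels so that $q_1\ge\dots\ge q_N$. For an integer $J\ge1$, let

$$
\mathcal J=\{1,\dots,\min(N,kJ)\},\qquad G_J=1-\prod_{i\in\mathcal J}(1-q_i/k).
$$

We compare both the myopic and the optimal hit rate with $G_J$, which does not depend on $\epsilon$.

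**Lemma 6.** *Let $\lambda=\lambda_{\min}$. If $J-1\le u\lambda^2/(1-\lambda^2)$, then $H(\epsilon)\ge G_J/3$.*

*Proof.* Let $c_t$ be the $k$th largest belief, and let $Q_t=\frac1k\sum_{i\in\mathcal A(t)}\omega_i(t)^2\le\bar\omega(t)$. The myopic choice in slot $t+1$ maximizes the sum of squared beliefs, and $\tau_i(\hat\omega)\ge\lambda\hat\omega$. Lemma 1 and Jensen's inequality therefore give

$$
\mathbb EQ_{t+1}\ge\lambda^2\,\mathbb E\Big[Q_t+\frac uk\sum_{i\in\mathcal A(t)}\omega_i(1-\omega_i)^2\Big]\ge\lambda^2\,\mathbb E\big[Q_t+uc_t(1-\bar\omega)^2\big].
$$

Averaging over time yields $u\lambda^2\langle c(1-\bar\omega)^2\rangle\le(1-\lambda^2)H$. By the assumption on $J$,

$$
(J-1)\langle c(1-\bar\omega)^2\rangle\le H.\tag{3}
$$

Next, the states are independent both unconditionally and given the feedback. Computing $\mathbb E\prod_{i\in\mathcal J}(1-S_i(t)/k)$ in these two ways gives

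$$
G_J=1-\mathbb E\prod_{i\in\mathcal J}(1-\omega_i(t)/k).
$$

Put $\sigma=\min\{1,(J-1)c_t\}$. Replacing the beliefs in $\mathcal J$ by the $|\mathcal J|$ largest beliefs can only lower the product. The $k$ largest contribute a factor of at least $1-\bar\omega$, and the rest a factor of at least $1-\sigma$. Moreover,

$$
1-(1-\bar\omega)(1-\sigma)=\bar\omega+\bar\omega(1-\bar\omega)\sigma+(1-\bar\omega)^2\sigma\le2\bar\omega+(J-1)c_t(1-\bar\omega)^2 .
$$

Averaging and using (3) gives $G_J\le3H$. ∎

**Lemma 7.** *For every $J\ge1$, we have $H^*(\epsilon)\le\big(2+K_\epsilon(\lambda_{\max})/J\big)G_J$.*

*Proof.* Fix a policy with hit rate $h$. Put $K=K_\epsilon(\lambda_{\max})$ and $x=\frac1k\sum_{i\in\mathcal J}q_i$. We first show that $h\le(1+K/J)x$. Since $\mathbb E\omega_i(t)=q_i$, this is immediate if $N\le kJ$.

Otherwise let $q=q_{kJ+1}\le x/J$ and $Y_t=\sum_{i>kJ}(\omega_i(t)-q)^+$. For $i>kJ$ we have $(\tau_i(\omega)-q)^+\le\lambda_{\max}(\omega-q)^+$. By Lemma 1,

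$$
Y_1=0,\qquad \mathbb EY_{t+1}\le\lambda_{\max}(\mathbb EY_t+kuq).
$$

Thus $\mathbb EY_t\le kq(K-1)$. Since $\bar\omega(t)\le\frac1k\sum_{i\in\mathcal J}\omega_i(t)+q+Y_t/k$, we get $h\le x+Kq\le(1+K/J)x$.

Together with $h\le1$, this gives $h(1+x)\le(2+K/J)x$. Finally, $G_J\ge1-e^{-x}\ge x/(1+x)$. ∎

**Theorem 2.** *For all $N$ and $k$, all positively correlated channels, and all $0\le\epsilon_1\le\epsilon_2<1$,*

$$
H(\epsilon_2)\le H^*(\epsilon_2)\le\min\{N/k,\ 17R(\epsilon_2)\}\cdot H(\epsilon_1).
$$

*In particular, if all channels have the same memory, the myopic policy earns at least $1/17$ of the optimal throughput at every false alarm rate.*

*Proof.* The factor $N/k$ follows from $H^*\le\frac1k\sum_iq_i$ and $H\ge\frac1N\sum_iq_i$.

For the other factor, put $u_2=1-\epsilon_2$, $\lambda=\lambda_{\min}$ and $J=1+\lfloor u_2\lambda^2/(1-\lambda^2)\rfloor$. Then

$$
K_{\epsilon_2}(\lambda)=1+\frac{2u_2\lambda^2}{1-\lambda^2}+\frac{u_2\lambda}{1+\lambda}\le\frac32+2J\le\frac72J .
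$$

Lemma 6 applies at $\epsilon_1$ because $1-\epsilon_1\ge u_2$. Combining it with Lemma 7 at $\epsilon_2$ gives

$$
H^*(\epsilon_2)\le3\big(2+\tfrac72R(\epsilon_2)\big)H(\epsilon_1)\le17R(\epsilon_2)H(\epsilon_1).\qquad∎
$$

*Remark.* Theorem 2 also holds for the discounted criterion $\langle X\rangle=(1-\beta)\sum_{t\ge1}\beta^{t-1}\mathbb EX_t$, with each $\lambda$ in Definition 2 replaced by $\beta\lambda$. In Lemma 6, use $\beta\langle Q_{t+1}\rangle\le\langle Q_t\rangle$ and $\beta\lambda^2\ge(\beta\lambda)^2$. In Lemma 7, use $\langle Y_t\rangle=\beta\langle Y_{t+1}\rangle$.

The next theorem shows that the linear dependence on both $R$ and $N$ is necessary, even when the myopic policy is compared only with itself.

**Theorem 3.** *Let $k=1$ and $0\le\epsilon_1<\epsilon_2<1$. There is $c_0=c_0(\epsilon_1,\epsilon_2)>0$ such that, for every sufficiently large $R$, some system with $R(\epsilon_2)=R$ satisfies*

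$$
H(\epsilon_2)\ge\max\{R/8,\ c_0N\}\cdot H(\epsilon_1).
$$

*Proof.* Take a switch of length 3 and threshold $(\epsilon_1+\epsilon_2)/2$, followed by plain items of lengths 2 and 4. Let $\zeta=\min\{(\epsilon_2-\epsilon_1)/2,\ 1-\epsilon_2,\ 1/20\}$. By Lemma 2, the idle rate is $0$ at $\epsilon_1$ and $1/6$ at $\epsilon_2$.

In Lemma 5, $\lambda_{\min}$ is fixed, so we can choose $r$ to make $R(\epsilon_2)=R$. Put $K=K_{\epsilon_2}(1-r)\ge R$, and let $q\to0$ with $r$ fixed. Equation (1) gives

$$
H(\epsilon_1)\le(1.2+o(1))\,q,\qquad H(\epsilon_2)\ge\Big(\frac{0.95}{6}(K-1)-o(1)\Big)q .
$$

Since $0.95/7.2>1/8$, the ratio is at least $K/8$ when $R$ is large and $q$ is small. Finally, $N=O(1/r)=O(K)$. ∎

### D. Discussion

Theorem 3 has a direct operational meaning. A myopic user can multiply its throughput by an unbounded factor by randomly declining a fixed fraction of its transmission opportunities and updating its beliefs accordingly. Doing so causes no additional collisions. The separation principle of [9] therefore fails, even approximately, if optimal sensing is replaced by myopic sensing.

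Our constructions use long memories. Theorem 1 of [1] asserts that the myopic policy is optimal for the throughput reward whenever $\lambda_{\max}\le1/2$, which would rule out any gain from false alarms for short memories. However, a gain occurs there too.

**Proposition 1.** *Let $k=1$, $N=2$, $\beta\in(0,1]$ and $\lambda\in(0,1)$. For all small $\epsilon>0$ there is a system with $\lambda_{\max}=\lambda$ on which the discounted myopic reward over four slots is strictly larger at false alarm rate $\epsilon$ than at rate $0$.*

*Proof.* Put $c=(1-\lambda^2)/2$. Take $(q_1,\lambda_1)=(\frac12,\lambda)$ and $(q_2,\lambda_2)=(c+\lambda^2\epsilon/2,\ \epsilon^2)$. The belief of channel 2 always lies within $\epsilon^2$ of $q_2$.

With either detector, the policy starts on channel 1. It stays there after an ACK and moves to channel 2 after a NACK. In slots 1 to 3, the two decision rules can thus differ only in slot 3, after a NACK in slot 1.

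At that point the belief of channel 1 is $c$ with the perfect detector and $c+\lambda^2\epsilon/(1+\epsilon)$ with the noisy one. So the perfect detector leads to channel 2 and the noisy one to channel 1. Up to $O(\epsilon)$, the rewards in slot 3 agree, and the expected rewards in slot 4 are respectively

$$
c\,p^1_{11}+(1-c)p^1_{01}\qquad\text{and}\qquad c\,p^1_{11}+(1-c)c .
$$

This branch has probability $\frac12+O(\epsilon)$, and all other contributions differ by $O(\epsilon)$. The noisy detector therefore gains $\beta^3\lambda(1-\lambda)(1+\lambda^2)/8+O(\epsilon)>0$. ∎

The optimal reward is nonincreasing in $\epsilon$, so Theorem 1 of [1] cannot hold as stated. Its proof uses a symmetry of the value function under exchange of two beliefs (Lemma 3 of [1]), which in general fails when the two channels have different transition matrices. Theorem 2 above gives an approximate guarantee in its place, with no restriction on $\lambda_{\max}$ or $\epsilon$.

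## V. Conclusion

On non-identical channels, the throughput of the myopic policy can depend on the false alarm rate in an essentially arbitrary way. The largest gain from a worse detector is of the order of the spread of the correlation times, and bounded spread makes the myopic policy a constant-factor approximation. The constants $1/8$ and $17$ are not optimized. The constructions take $k=1$ and use finely tuned parameters, so the size of the effect for randomly drawn channels remains open.

## Appendix: Proof of Lemma 5

**Construction.** Fix $z>0$ so small that $\lambda_i:=z^{i/L_i}\le\zeta/20$ for $i=1,\dots,n$. Then $z\le\zeta/20\le1/40$. Put $c_i=2$ for a plain item and $c_i=1-\theta_i$ for a switch, so that $\zeta\le c_i\le2$. The system has two kinds of channels:

- for each item $i$, a *fast* channel with memory $\lambda_i$ and stationary probability $q(1+c_iz^i)$;
- $n'=1+\lceil(n+1)\ln(1/z)/r\rceil$ *slow* channels, each with memory $1-r$ and stationary probability $q$.

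Let $q^+=q(1+2z)$, which bounds every stationary probability. We take $q$ small enough that $q^+<\min_i\lambda_i$.

**Step 1: Locks.** Call a slot *locked* if some belief exceeds $q^+$. A belief at most $q^+$ remains so while its channel is unsensed. By induction, a locked slot has exactly one belief above $q^+$, and that channel is sensed.

An unlocked slot is followed by a locked one exactly when it yields an ACK. Hence each maximal interval of locked slots, which we call a *lock*, stays on one channel. Locks begin at rate at most $q^+$.

In every slot, some slow channel has not been sensed during the preceding $n'-1$ slots. Its belief is at least $q(1-(1-r)^{n'-1})\ge q(1-z^{n+1})$. So for small $q$, the belief $\omega$ sensed in an unlocked slot satisfies

$$
q(1-z^{n+1})\le\omega\le q^+,\qquad |\varphi(\omega)/q-\epsilon|\le3z.\tag{4}
$$

In particular, $\varphi(\omega)<q$.

Call an unlocked slot *exceptional* if it senses a slow channel of belief above $q$, and *regular* otherwise. Since $\varphi(\omega)<q$, the channel sensed in an exceptional slot was last sensed in the final slot of a lock. Each lock thus accounts for at most one exceptional slot. It follows that exceptional slots occur at rate $O(q)$, and that maximal intervals of regular slots begin at rate $O(q)$.

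**Step 2: Regular intervals are runs.** Write $y_i=\omega_i/q-1$, and consider a maximal interval of regular slots. All of its slots, except possibly the last, yield a NACK.

Suppose fast channel $i$ was last sensed within this interval, $a$ slots ago. By (4),

$$
y_i=c_iz^i-v\lambda_i^a\quad\text{for some } v \text{ with } |v-u|\le5z\le\zeta/4 .
$$

Here $3\zeta/4\le v\le2$ and $\lambda_i^{L_i}=z^i$. There are three cases.

- If $a<L_i$, then $y_i\le z^i(2-v/\lambda_i)\le-13z^i$.
- If $a>L_i$, then $y_i\ge z^i(c_i-2\lambda_i)\ge\zeta z^i/2$.
- If $a=L_i$, then $y_i=z^i(c_i-v)$. For a plain item, $c_i-v\ge1-\zeta/4$. For a switch, $c_i-v$ is within $\zeta/4$ of $\epsilon-\theta_i$.

Discard the first $\max_iL_i+1$ slots of the interval. After that, a fast channel not yet sensed in the interval has $|y_i-c_iz^i|\le2\lambda_iz^i$.

Every fast channel therefore has $y_i\le3z^i$. Apart from undecided switches at age $L_i$, we also have

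$$
y_i\ge\zeta z^i/2\ \text{ if item $i$ is available},\qquad y_i\le-\zeta z^i/2\ \text{ if it is not}.
$$

Since $3z<\zeta/2$, such an available item has a larger belief than every later item, and than every slow channel of belief at most $q$. By (4), such an unavailable item is never sensed.

Declare an undecided switch at age $L_i$ to be available exactly when it is sensed, as Definition 3 permits. The remainder of the interval is then a run of the list. Its idle slots are those in which a slow channel is sensed.

Let $x$ be the frequency of locked slots, and let $s$ be the frequency of unlocked slots that sense a slow channel. Each regular interval contributes a bounded error to the idle count. By Step 1,

$$
\rho^-(1-x)-O(q)\le s\le\rho^+(1-x)+O(q).\tag{5}
$$

**Step 3: Reward balance.** Let $\Phi_t$ be the maximum of $q^+$ and the beliefs of the fast channels. Then

$$
\Phi_{t+1}\le q^++\tfrac1{40}\big(\Phi_t+\mathbf 1\{\text{ACK on a fast channel in slot }t\}\big).
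$$

That ACK has conditional probability at most $\Phi_t$. By induction, $\mathbb E\Phi_t\le q^+/0.95\le1.2q$.

Let $X_t=\bar\omega(t)-q$ during a lock on a slow channel, and $X_t=0$ otherwise. Then $X_t\le\bar\omega(t)\le X_t+\Phi_t$, so

$$
H=\langle X\rangle+\xi q\quad\text{with }\xi\in[0,1.2].\tag{6}
$$

During a lock on a slow channel, the expected next value of its belief minus $q$ is $(1-r)X_t$. When the lock ends, a value of magnitude at most $q$ is replaced by $0$. This happens at rate $O(q)$.

In an unlocked slot that senses a slow channel, the conditional mean of $X_{t+1}$ is $u\bar\omega(t)(1-r)(1-q)$. In all remaining slots, $X_t=X_{t+1}=0$. Averaging over time and using (4), we obtain

$$
r\langle X\rangle=(1-r)uq\,\tilde s+O(q^2),\qquad\text{where }|\tilde s-s|\le\zeta s.\tag{7}
$$

In particular, $rH=O(q)$.

**Step 4: Locked slots with a bad channel are rare.** Consider a maximal stretch of locked slots in which the sensed channel is bad. All of these slots yield a NACK.

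The map $\varphi$ multiplies the odds $\omega/(1-\omega)$ by $\epsilon\le1-\zeta$, and $\tau_i(\varphi(\omega))\le\max\{\varphi(\omega),q^+\}$. During a lock the odds lie between $q$ and $1/(1-p^i_{11})\le2/r$. The stretch therefore has length $O(\ln\frac1{qr})$.

In the slot just before the stretch, the same channel was sensed and was good. A good slow channel turns bad with probability at most $r$. Such stretches thus begin at rate at most $rH+\langle\Phi\rangle=O(q)$. Hence

$$
\langle(1-\bar\omega)\mathbf 1\{\text{locked}\}\rangle=O(\gamma).
$$

In unlocked slots we have $\bar\omega\le q^+$. This proves (2) and shows that $x=H+O(\gamma)$. Substituting this estimate and (5) into (7), and then using (6), gives (1). ∎
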